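# Inapproximability of Vector Bin Packing: The Basic PCP Theorem Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Placing virtual machines with $d$ types of resource demand on identical servers is the vector bin packing problem. Mann showed that if $d$ is part of the input, then no polynomial-time algorithm achieves the ratio $d^{1-\varepsilon}$ for any $\varepsilon>0$, unless $P=NP$. His proof relies on Zuckerman's $n^{1-\varepsilon}$ hardness of the chromatic number. This paper proves the same theorem by a short elementary argument whose only external ingredient is the basic PCP theorem, with an arbitrarily small constant gap.

**Keywords:** Virtual machine allocation, vector bin packing, hardness of approximation, PCP theorem, derandomization

## 1 Introduction

A data center has to distribute virtual machines (VMs) among as few servers as possible. Each VM needs several resources, such as processor time, memory and disk space, and none of these may be oversubscribed. With $d$ resources and identical servers, this is the *vector bin packing* problem.

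A ratio of $O(d)$ is easy to achieve. Mann [14, Theorem 1] showed that this is nearly the best possible when $d$ is part of the input: the ratio $d^{1-\varepsilon}$ is out of reach unless $P=NP$. His reduction from graph coloring takes one paragraph, but it inherits the whole gap from Zuckerman's theorem on the chromatic number [22]. That theorem derandomizes a result of Feige and Kilian [10]. The latter builds on Håstad's analysis of the long code [11], which in turn uses parallel repetition [17] and the PCP theorem [2, 3]. The derandomization needs explicit extractors obtained from incidence bounds over finite fields.

In this paper, we keep the PCP theorem and remove the rest of this chain. Two observations make this possible. First, the ratio is measured in the number of dimensions, so the number of items may be any polynomial in $d$. With this freedom, plain repetition turns any constant gap into $d^{1-\varepsilon}$. Second, the randomness needed for the repetition can be confined to a small table, and the hypothetical approximation algorithm can be used to find that table.

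## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$. An instance of vector bin packing consists of an integer $d$ and $n$ items, each a rational vector in $(0,1]^d$. A set of items *fits* into a bin if its sum is at most 1 in every dimension. $OPT$ is the least number of fitting sets into which the items can be partitioned.

Graphs have no loops and at least one edge; parallel edges are allowed. A *coloring* is any map from the vertices to $[3]$. It is *proper on an edge* if the two endpoints get different colors. We use the following result without proof.

**PCP theorem** ([2, 3]; for this form, see [16]) *There is a constant $0<\delta<1/2$ such that, for every language $L\in NP$, one can map words $z$ in polynomial time to graphs $G_z$ with the following properties. If $z\in L$, then some coloring is proper on all edges of $G_z$. If $z\notin L$, then every coloring fails to be proper on at least a $2\delta$ fraction of the edges.*

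This form follows from the usual one for 3-SAT by the textbook reduction to 3-coloring, if each clause gets its own parallel copy of the constantly many edges on which its gadget relies. The value of $\delta$ plays no role below.

## 3 Inapproximability of vector bin packing

Chekuri and Khanna [6] excluded the ratio $d^{1/2-\varepsilon}$ unless $NP=ZPP$. The exponent $1-\varepsilon$ appears in [14], and also in the survey [7] (see [19]), in both cases through graph coloring. Some links in the chain behind these proofs have recently been shortened, namely the PCP theorem [1] and the incidence bound [13]. However, we know of no earlier proof of the following statement that avoids the $n^{1-\varepsilon}$ hardness of coloring.

**Theorem 1** *Let $\varepsilon>0$, and let $d$ be part of the input. If a deterministic polynomial-time algorithm packs every instance of vector bin packing into at most $d^{1-\varepsilon}\cdot OPT$ bins, then $P=NP$.*

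We may assume $\varepsilon<1$. For the rest of the paper, we fix an integer $c>4/\varepsilon$.

### 3.1 From edge samples to items

We let each item describe a way of coloring a short list of edges. Using local assignments as objects goes back to Feige et al. [9], and amplifying a gap with sampled lists goes back to [4, 21]. Mann [14] expressed conflicts by one large and many small coordinates, and we adapt his device. Dimensions shared by all values of a variable also occur in the knapsack reduction of [8]. Our use of color permutations is a simple case of the covering idea of [10].

Let $G$ be a graph with edge set $E$. A *sampling scheme* consists of a set $X$ of $K$ *samples* and maps $e_1,\dots,e_D:X\to E$. A sample $x$ *survives* the colorings $\varphi_1,\dots,\varphi_D$ if $\varphi_j$ is proper on $e_j(x)$ for every $j$. Let $M$ be the largest number of survivors over all choices of the $D$ colorings.

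**Theorem 2** *From $G$ and a sampling scheme, one can build an instance of vector bin packing with $d=6DK$, in time polynomial in $|G|$, $K$ and $6^D$, such that:*

*(a) $OPT\ge 6^D K/M$.*

*(b) If $G$ is 3-colorable, then $OPT\le 6^D$.*

PROOF: The items are the tuples $(x,\sigma_1,\dots,\sigma_D)$, where $x\in X$ and $\sigma_j$ assigns distinct colors to the two endpoints of $e_j(x)$. There are $n=6^DK$ of them. Two items *disagree* if, for some $j$, their $j$th assignments give different colors to a common vertex. In particular, distinct items with the same sample disagree.

The dimensions are the tuples $(y,j,v,a)$, where $y\in X$, $j\in[D]$, $v$ is an endpoint of $e_j(y)$, and $a\in[3]$. In this dimension, the item $(x,\sigma_1,\dots,\sigma_D)$ has size

$$
\begin{cases}
1-(n-1)/n^2 & \text{(large) if } x=y \text{ and } \sigma_j(v)=a,\\
1/n & \text{(medium) if } v \text{ is an endpoint of } e_j(x) \text{ and } \sigma_j(v)\ne a,\\
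1/n^2 & \text{(small) otherwise.}
\end{cases}
$$

We claim that a set of items fits if and only if no two of them disagree. If two items disagree, then one is large and the other is medium in some dimension, where their sizes add up to $1+1/n^2$. Conversely, suppose that no two disagree, and consider any dimension. If none of the items is large in it, the load is at most $n\cdot 1/n=1$. If one is large, then all others are small, because a medium item or a second large item would disagree with it. The load is again at most 1.

(a) The items in one bin have distinct samples. For each $j$, their $j$th assignments extend to a common coloring $\varphi_j$. All their samples survive these colorings, so the bin holds at most $M$ items.

(b) Let $\varphi$ be proper on all edges. Open one bin for each tuple $(\pi_1,\dots,\pi_D)$ of permutations of $[3]$. Put into it, for every $x$, the item whose $\sigma_j$ is the restriction of $\pi_j\circ\varphi$ for every $j$. No two of these items disagree. Any ordered pair of distinct colors is mapped to any such pair by exactly one permutation, so every item is packed exactly once. □

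The factor $6^D$ cancels, leaving a gap of $K/M$ in $6DK$ dimensions. Thus we need a scheme in which $K$ is polynomial, $D$ is logarithmic, and $M$ is a small power of $K$ whenever $G$ is far from 3-colorable.

### 3.2 Good tables

We will derive the scheme from a random object that can be much smaller than the graph.

For $q\ge2$, let $R=q^c$. A *table of order $q$* is a matrix $T$ with $R$ rows, $q$ columns and entries in $[q]$. A *weighting* is a tuple of functions $w_1,\dots,w_q:[q]\to\{0,\dots,2^q-1\}$. Let $\bar w_t$ be the average value of $w_t$. Row $r$ is *heavy* for the weighting if

$$
\prod_{t=1}^q w_t(T_{r,t})>R\cdot\prod_{t=1}^q \bar w_t .
$$

The table is *good* if every weighting has fewer than $q^3$ heavy rows.

**Theorem 3** *There is a good table of every order $q\ge2$.*

PROOF: Choose the entries independently and uniformly, and let $h=q^3$. For a fixed weighting, the rows are heavy independently, each with probability at most $1/R$ by Markov's inequality. Hence at least $h$ rows are heavy with probability at most $\binom Rh R^{-h}\le 1/h!$. There are $2^h$ weightings, and $2^h<h!$ because $h\ge8$. □

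### 3.3 Large graphs from small tables

A table of order $q$ can serve graphs with $q^k$ edges, for any constant $k$. A sample will be a sequence of rows, and any $k$ of these rows spell out one edge in each column.

The result is a kind of disperser. Its analysis follows the block-source method of [15], combined with the idea of trying all positions of the useful blocks, as in [18]. Chalermsook et al. [5] also enlarge a small disperser for use in a reduction, by a different construction and in a parameterized setting.

**Theorem 4** *Fix an integer $k\ge1$. There is a constant $C$ such that the following holds for all sufficiently large $q$. From a table $T$ of order $q$ and a graph $G$ with at most $q^k$ edges, one can build in polynomial time a sampling scheme with $K=q^{c^2k}$ and $D=O(\log q)$. If $T$ is good and every coloring fails to be proper on at least a $2\delta$ fraction of the edges, then $M\le C K^{4/c}$.*

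PROOF: Define $\lambda:[q]^k\to E$ by running through the edges cyclically. Each edge has at least $\lfloor q^k/|E|\rfloor\ge q^k/(2|E|)$ preimages. Let $b=ck$, and let $\ell$ be the least positive integer with $(1-\delta)^\ell<R^{-k}$. Then $\ell=O(\log q)$, and we take $q$ so large that $\ell\le q$ and $q^k<2^q$.

Let $X=[R]^b$. For every $k$-element set $I\subseteq[b]$ and every $t\in[\ell]$, define

$$
e_{I,t}(x)=\lambda\big((T_{x_g,t})_{g\in I}\big).
$$

This is a scheme with $K=q^{cb}$ and $D=\binom bk\ell$.

Now assume that $T$ and $G$ satisfy the two hypotheses, and fix colorings $\varphi_{I,t}$. We reveal $x$ one coordinate at a time. For $0\le i\le b$, let $p_I(x_1,\dots,x_i)$ be the probability that

$$
\varphi_{I,t}\ \text{ is proper on }\ \lambda\big((u_{g,t})_{g\in I}\big) \tag{1}
$$

holds for all $t\in[\ell]$. Here $u_{g,t}=T_{x_g,t}$ for $g\le i$, and the $u_{g,t}$ with $g>i$ are independent and uniform in $[q]$. The $\ell$ events (1) are independent. Call $i\in[b]$ a *jump* of $x$ if, for some $I$ containing $i$,

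$$
p_I(x_1,\dots,x_i)>R\cdot p_I(x_1,\dots,x_{i-1}). \tag{2}
$$

*A survivor has fewer than $k$ indices that are not jumps.* For $i=0$, each event (1) has probability at most $1-\delta$, so $p_I$ starts below $R^{-k}$. For a survivor, it ends at 1. It changes only at the $k$ indices in $I$, so one of them satisfies (2). Thus every $k$-element set of indices contains a jump.

*Given $x_1,\dots,x_{i-1}$, at most $2^bq^3$ values of $x_i$ make $i$ a jump.* Fix $I$ containing $i$. For $t\le\ell$, let $w_t(a)$ be $q^k$ times the probability of (1), given $x_1,\dots,x_{i-1}$ and $u_{i,t}=a$. This is an integer between 0 and $q^k$. For $t>\ell$, let $w_t$ be identically 1. We obtain a weighting with

$$
p_I(x_1,\dots,x_i)=q^{-k\ell}\prod_{t=1}^q w_t(T_{x_i,t}),\qquad
p_I(x_1,\dots,x_{i-1})=q^{-k\ell}\prod_{t=1}^q\bar w_t .
$$

So (2) says precisely that row $x_i$ is heavy, which is true for fewer than $q^3$ rows. There are at most $2^b$ sets $I$, and the claim follows.

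To count the survivors, choose the set of jumps and then choose $x_1,\dots,x_b$ in order. Since $R^k=q^b$, the two claims give

$$
M\le 2^b\cdot R^k\cdot(2^bq^3)^b=2^{b+b^2}q^{4b}=2^{b+b^2}K^{4/c}.
$$

Hence we can take $C=2^{b+b^2}$. □

### 3.4 Deciding NP with a good table

From now on, let $A$ be an algorithm as in Theorem 1. Together with one good table, it solves all problems in $NP$ on inputs of any fixed polynomial length.

**Theorem 5** *Suppose that $A$ exists. For every $L\in NP$ and every integer $m\ge1$, there is a deterministic algorithm that takes a table $T$ of order $q$ and a word $z$ of length at most $q^m$. It always runs in time polynomial in $q$, and if $T$ is good, it decides whether $z\in L$.*

PROOF: Choose a constant $k$ such that $G_z$ has at most $q^k$ edges whenever $|z|\le q^m$. We may assume that $q$ is large, since the answers for finitely many words can be stored.

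Apply Theorem 4 to $T$ and $G_z$, build the instance of Theorem 2, and run $A$ on it. This takes polynomial time because $6^D=q^{O(1)}$. Accept if $A$ uses fewer than $\theta=6^DK^{1-4/c}/C$ bins.

If $z\notin L$ and $T$ is good, then $OPT\ge 6^DK/M\ge\theta$, and we reject. If $z\in L$, then $A$ uses at most $(6DK)^{1-\varepsilon}\,6^D$ bins. This is less than $\theta$ for large $q$, because $4/c<\varepsilon$ and $D=O(\log K)$. □

### 3.5 Finding good tables

It remains to construct the tables deterministically. We obtain each one from its predecessor, removing two quantifiers as in the standard proof that $P=NP$ collapses the polynomial hierarchy [20]. Building an auxiliary object one input length at a time is also a familiar technique in derandomization [12].

PROOF OF THEOREM 1: Encode the tables of order $q$ as bit strings of a common length, polynomial in $q$. The language $L_1$ of tables that are not good is in $NP$: a witness is a weighting with at least $q^3$ heavy rows, and it has $q^3$ bits.

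Apply Theorem 5 to $L_1$, with $m$ large enough to accommodate tables of order $q+1$, and negate the answer. This gives a polynomial-time algorithm $B(T,T')$ for tables of orders $q$ and $q+1$. If $T$ is good, then $B$ accepts exactly when $T'$ is good.

Let $L_2$ consist of the pairs $(T,u)$ such that the string $u$ is a prefix of some table $T'$ of the next order for which $B(T,T')$ accepts. Since $B$ runs in polynomial time whether or not $T$ is good, $L_2\in NP$.

Apply Theorem 5 to $L_2$, with $m$ large enough to accommodate these pairs. Given a good table $T$ of order $q$, we can now decide in time polynomial in $q$ whether a string is a prefix of a good table of order $q+1$. Such a table exists by Theorem 3, so we can find one bit by bit.

Start from a fixed good table of order 2 and repeat this step. The languages $L_1$ and $L_2$ and the two values of $m$ do not depend on $q$, and the length of a table depends only on its order. Hence a single polynomial bounds the time of every step, and we reach a good table of order $q$ in time polynomial in $q$.

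Finally, given a formula $z$, compute a good table of order $\max\{2,|z|\}$ and apply Theorem 5 with $L=\mathrm{SAT}$ and $m=1$. This decides satisfiability in polynomial time, so $P=NP$. □

## 4 Summary and future work

We derived the $d^{1-\varepsilon}$ inapproximability of vector bin packing, for $d$ part of the input and assuming $P\ne NP$, from the basic PCP theorem. Table 1 compares the ingredients with those of the earlier proof.

Table 1: Ingredients of the two proofs of Theorem 1

| Task | Proof through the chromatic number [14, 22] | This paper |
|---|---|---|
| Creating a constant gap | PCP theorem | PCP theorem |
| Reaching the exponent $1-\varepsilon$ | Parallel repetition and long code analysis [11, 17] | $6^D$ items share $6D$ dimensions |
| Covering all items with few bins | Randomized proof systems [10] | Permuting three colors |
| Removing randomness | Explicit extractors from incidence bounds [22] | A union bound, a counting argument and prefix search |

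Two differences from the earlier route should be noted. Our instances have far more items than dimensions, so the argument does not reprove Zuckerman's theorem. Moreover, it calls the approximation algorithm repeatedly. This gives exactly the statement of [14, Theorem 1], but not a deterministic many-one reduction. An equally short explicit construction of the schemes in Theorem 4 would provide such a reduction, and we leave this for future work.
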